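# Pruning Loses and Regains Universal Winning Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Li, Qian and Wang proposed image reconstruction as a way to find pruned networks that transfer to all downstream tasks. We ask at which pruning rates every image can still be reconstructed from the feature map. For Gaussian ReLU convolutional networks under magnitude or random pruning, these rates need not form an interval. For one hidden layer we find the phase boundaries with sharp constants. For $L$ layers, $c$ input channels, width $c^{1+\gamma}$ and a surviving fraction $c^{\delta-1-\gamma}$ of the weights, reconstruction fails exactly when $\delta>0$ lies in one of the gaps $(\gamma/\ell,1/\ell)$, $1\le\ell\le L$, up to the endpoints $1/\ell$. A single pruning schedule can therefore lose and regain invertibility $L$ times. Outside the gaps, the encoder is bi-Lipschitz with polylogarithmic distortion. Inside them, a constant background makes a whole input channel invisible, although the reconstruction loss on any bounded data chosen in advance can be made exponentially small. Linear networks have no gaps.

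## 1 Introduction

A pruned encoder is most useful when it can be reused. Li et al. [1] call a sparse network that transfers to diverse tasks a universal winning ticket. They study linear convolutional networks (LCNN) and one-hidden-layer ReLU convolutional networks (ORCNN), and argue that an image-level loss allows pruning to discard pixel-level information. Their remedy is to prune under a reconstruction loss. There is a simple reason for such a remedy to work: if the image can be decoded from the feature map, so can every label computed from the image.

This leaves a prior question. *At which pruning rates does a decoder exist?* One expects a critical rate, with no information lost below it and some lost above it. We show that this picture is false already at random initialization. Removing weights can destroy invertibility, and removing more weights can restore it.

The cause is interference between pixels. A pixel is lost if the other pixels can switch off every neuron that reads it. In a dense layer there are too many such neurons. In a very sparse layer some of them read nothing else. In between, neither protection applies. In a deep network this can happen at the first layer where different pixels mix, and that layer moves deeper as pruning proceeds.

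We prove three results.

- For ORCNN we determine the invertible region with sharp constants (Theorem 3.1). For $1\times1$ kernels, the result also gives the exact threshold at every fixed pruning rate of at least 80%.
- For every fixed depth we determine the phase diagram on the polynomial scale (Theorem 3.2). It has up to $L$ separate gaps.
- We show that the reconstruction loss cannot detect the gaps, and that LCNN has none (Theorem 3.3).

## 2 Related Work

**Pruning and Transfer.** The lottery ticket hypothesis is due to Frankle and Carbin [2]. Tickets transfer well between classification datasets [3], but less well to detection [4], which motivates [1]. Pesce, He and Caldarelli [5] observe a transition from a functional to a collapsed phase under magnitude pruning. Kummer et al. [6] prove injectivity of randomly pruned networks on a given finite dataset. Our gaps concern injectivity on all inputs.

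**Injectivity of ReLU Networks.** Bruna, Szlam and LeCun [7] and Puthawala et al. [8] relate the injectivity of a layer to the span of its active rows. The latter paper also gives a sufficient condition for convolutions and constructs injective layers from pairs of opposite rows. For a dense fully connected Gaussian layer, Maillard et al. [9] predicted a threshold near 6.698 outputs per input. Xie [10] recently proved that a sharp threshold exists, gave a variational formula for it, and placed it below 7. Stojnic [11] bounds the expansion needed by deep dense networks, and Lei et al. [12] study inversion at a fixed input. The random weights in these works are unpruned and unshared. We know of no earlier sharp injectivity threshold for pruned layers, and no earlier account of the gaps.

**Techniques.** We use the region counts of Schläfli, Cover [13] and Winder [14]. Lemma A.1(1) is the union bound used for dense layers in [8] and by Paleka and Clum (see [9]). Our stability proof follows the small-ball method [15]. The hiding background is built by majority vote, known for perceptrons as the clipped Hebb rule.

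## 3 Universality is not Monotone in the Pruning Rate

### 3.1 Preliminary

**Notations.** Positions form the torus $G=(\mathbb Z/D\mathbb Z)^d$. Kernels are indexed by the *taps* $B=\{-s,\dots,s\}^d$, and $D\ge4s+1$. Put
$$k=|B|=(2s+1)^d,\qquad K=|B+B|=(4s+1)^d.$$
An image is an array $x\in\mathbb R^{c\times G}$. A *pixel* is a pair $(i,j)$ of a channel and a position, and $x_{:,j}$ is the vector of channels at position $j$. Norms are Euclidean.

The parameters $s,d,L$ are fixed. "With high probability" (w.h.p.) refers to $c\to\infty$, uniformly in $D$. The letters $a,C$ denote positive constants that depend only on fixed parameters and may change from line to line.

**ReLU Convolutional Networks.** Let $\sigma(t)=\max(t,0)$, and define
$$(W*x)_{r,j}=\sum_i\sum_{b\in B}W_{r,i,b}\,x_{i,j+b},\qquad F^0(x)=x,\qquad F^\ell(x)=\sigma\big(W^\ell*F^{\ell-1}(x)\big).$$
Each layer has $m$ filters, and a *neuron* $(r,j)$ is filter $r$ applied at position $j$. The encoder is $F=F^L$. For $L=1$ it is the ORCNN feature map of [1], up to a scalar. Replacing $\sigma$ by the identity gives LCNN.

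**Pruning.** The weights start as independent $\mathcal N(0,1)$ variables. Let $p$ be the pruning rate, and put
$$q=1-p,\qquad\Delta=qm.$$
*Magnitude pruning* keeps the weights with $|w|>\tau$, where $\mathbb P(|w|>\tau)=q$. Its masks are nested as $q$ decreases. *Random pruning* keeps each weight independently with probability $q$. Our results hold for both rules. Under either rule, the resulting weights are i.i.d. and symmetric, have no atom except at 0, and satisfy
$$\mathbb P(w\ne0)=q,\qquad\mathbb P(|w|\ge1/2)\ge q/2.$$

**Universal Tickets.** We call $F$ *universal* if, for every joint distribution of images and labels and every predictor from the image, some measurable head on the frozen features $F(x)$ performs as well.

**Claim.** $F$ is universal if and only if it is injective.

Indeed, a continuous injection has a Borel inverse on its range, which can be composed with any predictor. If instead $F(x)=F(y)$ with $x\neq y$, then no head solves the task of telling $x$ from $y$.

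### 3.2 Pruning in ORCNN

Two quantities govern one layer:
$$u=\frac{k\Delta}{2Kc},\qquad v=\frac{k\Delta(1-q)^{kc-1}}{2\ln c}.$$

**Theorem 3.1.** *Let $L=1$, fix $0<\varepsilon<1$, and let $m$ and $q$ depend on $c$. Assume that $q\to0$, or that $s=0$ and $q\le1/5$.*

1. *If $\max(u,v)\ge1+\varepsilon$, then $F$ is universal w.h.p.*
2. *If $\max(u,v)\le1-\varepsilon$, then $F$ is not universal w.h.p.*

About $k\Delta$ neurons read a given pixel, and together they involve at most $Kc$ variables. Thus $u=1$ corresponds to Cover's capacity of two inequalities per variable. The condition $v=1$ is the coupon collector threshold for every channel to have both a positive and a negative filter with a single surviving weight.

The quantity $u$ decreases during pruning, but $v$ is not monotone. It peaks at $q=1/(kc)$, with value $(1+o(1))\,m/(2e\,c\ln c)$. Consequently, whenever
$$(2e+\varepsilon)\,c\ln c\ \le\ m\ \le\ (2K-\varepsilon)\,c^2/\ln c,$$
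the layer loses universality at $u=1$ and later regains it.

For $s=0$ and fixed $q\le1/5$, the threshold is exactly $m/c=2/q$. It is 10 at 80% sparsity and 20 at 90% sparsity. In particular, the Gaussian threshold of [9, 10] does not extend to all i.i.d. symmetric subgaussian weights. The proof is in Appendix A.

### 3.3 Pruning in Deep Networks

We now fix $\gamma>0$ and $0<\delta\le1+\gamma$, and set
$$m=c^{1+\gamma},\qquad\Delta=c^\delta,\tag{1}$$
ignoring rounding. The unpruned network has $\delta=1+\gamma$, and pruning decreases $\delta$.

**Theorem 3.2.** *Assume (1).*

1. *Suppose that no $\ell\in\{1,\dots,L\}$ satisfies $\gamma<\ell\delta\le1$. Then $F$ is universal w.h.p. More precisely, w.h.p. all images $x,y$ and positions $j$ satisfy*
$$\|F(x)_{:,j}-F(y)_{:,j}\|\ge\frac{a\,\Delta^{L/2}}{\sqrt{\ln c}}\,\|x_{:,j}-y_{:,j}\|,$$
$$\|F(x)-F(y)\|\le C\Delta^{L/2}(\ln c)^{2L}\,\|x-y\|.$$
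2. *Suppose that some $\ell\in\{1,\dots,L\}$ satisfies $\gamma<\ell\delta<1$. Then w.h.p. there are $\xi_2,\dots,\xi_c\in\{0,1\}$ such that $F$ is constant on*
$$\big\{x:\ x_{1,:}\in[0,1]^G,\ \ x_{i,j}=\xi_i\text{ for all }i\ge2\text{ and }j\in G\big\}.$$

In the first case, the input at each position is a Lipschitz function of the features at the same position, so a $1\times1$ decoder suffices. In the second case, any picture can be placed in the first channel without affecting the features.

If $\gamma\ge1$ there is no gap. If $\gamma<1/2$ the gaps merge into $(\gamma/L,1)$. If $1-1/L<\gamma<1$ there are $L$ separate gaps. The theorem holds simultaneously for any finite list of rates, so in this last case one nested sequence of magnitude masks loses and regains universality $L$ times. For example, $L=3$ and $\gamma=0.9$ give the following sequence.

| Range of $\delta$, in pruning order | Ticket |
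|---|---|
| $(1,\ 1.9]$ | universal |
| $(0.9,\ 1)$ | loses information in layer 1 |
| $(0.5,\ 0.9]$ | universal |
| $(0.45,\ 0.5)$ | loses information in layer 2 |
| $(1/3,\ 0.45]$ | universal |
| $(0.3,\ 1/3)$ | loses information in layer 3 |
| $(0,\ 0.3]$ | universal |

The exponents come from counting paths. A filter in layer $\ell$ receives about $c^{\ell\delta-\gamma}$ paths from the input, so pixels first mix heavily when $\ell\delta>\gamma$. At that layer an input channel reaches about $c^{\ell\delta}$ filters. The other $c-1$ channels can switch them all off when $\ell\delta<1$. The proof is in Appendix B.

### 3.4 Reconstruction Loss and LCNN

The background in Theorem 3.2 depends on the weights. The next result shows that it must.

**Theorem 3.3.** *Assume (1), and let $c$ be large.*

1. *For every fixed image $x$,*
$$\mathbb P\big(F(y)=F(x)\text{ for some }y\ne x\big)\le D^de^{-a\Delta}.$$
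2. *The pruned LCNN is injective with probability at least $1-e^{-a\Delta}$.*

Consider the decoder that returns the preimage when it is unique, and returns zero otherwise. Take any distribution on $[0,1]^{c\times G}$ chosen independently of the weights. By Fubini's theorem, the expected squared reconstruction loss of this decoder is at most $cD^{2d}e^{-a\Delta}$. This holds inside the gaps as well as outside them. For images of polynomial size, an exponentially small reconstruction loss therefore does not certify a universal ticket. The proof is in Appendix C.

## 4 Conclusion

We determined when a pruned random ReLU convolutional encoder admits an exact decoder. The good pruning rates form up to $L+1$ separate bands. Neither the linear model nor the reconstruction loss reveals the gaps between them.

These results concern frozen weights at initialization, many input channels, and worst-case downstream tasks. They make no claim about trained encoders or about finetuning after pruning. The critical windows remain open, as does the threshold at fixed $q$ for $s\ge1$.

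## References

[1] R. Li, B. Li, Q. Qian, L. Wang. Reconstruction task finds universal winning tickets. arXiv:2202.11484.

[2] J. Frankle, M. Carbin. The lottery ticket hypothesis: finding sparse, trainable neural networks. ICLR, 2019.

[3] A. Morcos, H. Yu, M. Paganini, Y. Tian. One ticket to win them all. NeurIPS, 2019.

[4] S. Girish et al. The lottery ticket hypothesis for object recognition. CVPR, 2021.

[5] D. Pesce, Y.-H. He, G. Caldarelli. Phase transitions in neural networks pruning. arXiv:2602.15224.

[6] L. Kummer et al. A unifying relational perspective on expressive lottery tickets. arXiv:2608.18819.

[7] J. Bruna, A. Szlam, Y. LeCun. Signal recovery from pooling representations. ICML, 2014.

[8] M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, M. de Hoop. Globally injective ReLU networks. JMLR, 2022.

[9] A. Maillard, A. Bandeira, D. Belius, I. Dokmanić, S. Nakajima. Injectivity of ReLU networks: perspectives from statistical physics. arXiv:2302.14112.

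[10] X. Xie. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492.

[11] M. Stojnic. Deep ReLU networks – injectivity capacity upper bounds. arXiv:2412.19677.

[12] Q. Lei, A. Jalal, I. Dhillon, A. Dimakis. Inverting deep generative models, one layer at a time. NeurIPS, 2019.

[13] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electronic Computers, 1965.

[14] R. Winder. Partitions of N-space by hyperplanes. SIAM J. Appl. Math., 1966.

[15] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.

[16] M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. Discrete Appl. Math., 1993.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Proof of Theorem 3.1

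We regard the pre-activation of a neuron as a linear form in the image. The *support* of a form is the set of variables with nonzero coefficient. Let $H$ be the binary entropy in bits.

**Lemma A.1.** *Let $\phi_1,\dots,\phi_n$ be linear forms on $\mathbb R^h$, and let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs.*

1. *Suppose $h,t\le n/2$. The probability that some $x$ satisfies $\epsilon_r\phi_r(x)\ge0$ for at most $t$ indices $r$ is at most $2^{n(H(h/n)+H(t/n)-1)}$.*
2. *Let $S$ be a uniformly random subset of $[n]$. Then*
$$\mathbb P\big(\text{no }x\text{ has }\epsilon_r\phi_r(x)<0\text{ for all }r\big)\le2\,\mathbb P\big((\phi_r)_{r\in S}\text{ is linearly dependent}\big).$$

**Proof.** (1) Replacing a zero form by a nonzero form only enlarges the event, so assume all forms are nonzero. By a small perturbation we may take $x$ off all the hyperplanes. There are at most $\sum_{i\le h}\binom ni\le2^{nH(h/n)}$ regions [13]. After the random flips, the sign vector of each region is uniform. It has at most $t$ positive entries with probability at most $2^{nH(t/n)-n}$.

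(2) Winder's formula [14] states that the number of vectors in $\{-,+\}^n$ realized by the signs of the forms is
$$\sum_{S\subset[n]}(-1)^{|S|-\operatorname{rank}(\phi_r:\,r\in S)}.$$
Both quantities vanish if some form is zero. Hence the probability that $x$ exists is $\mathbb E(-1)^{|S|-\operatorname{rank}S}$. The integrand equals 1 on independent sets and is at least $-1$ on the others. ∎

**Lemma A.2.** *Consider finitely many linear forms with fixed supports, whose coefficients on these supports are independent and atomless. Almost surely, for every $z\ne0$, fewer than $|\operatorname{supp}z|$ of the forms both vanish at $z$ and have support meeting $\operatorname{supp}z$.*

**Proof.** Fix a nonempty set $T$ of variables, and $|T|$ forms whose supports meet $T$. Let $V_j\subset\mathbb R^T$ be the common kernel of the first $j$ forms. Condition on those $j$ forms. If $V_j$ contains a vector with support exactly $T$, the next form almost surely does not vanish on it, so $\dim V_{j+1}<\dim V_j$. Thus $V_{|T|}$ almost surely contains no such vector. There are finitely many choices of $T$ and of the forms. ∎

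### A.1 The universal region

Suppose first that $v\ge1+\varepsilon$. Fix a channel $i$ and a sign. A filter has exactly one surviving weight, lying in channel $i$ and having that sign, with probability $\frac12kq(1-q)^{kc-1}$. So there is no such filter with probability at most $c^{-v}$. By a union bound, w.h.p. $F(x)$ contains scaled shifts of $\sigma(x_{i,:})$ and $\sigma(-x_{i,:})$ for every $i$. These determine $x$.

It remains to treat $u\ge1+\varepsilon>v$. Then $(1-q)^{kc-1}<\ln c/(Kc)$, so $qc\to\infty$. Also $m\ge2Kc/(kq)\ge10kc$ for large $c$. Choose a small $\eta>0$ with
$$H\big(1/(2+\varepsilon)\big)+H(\eta/2)<1.$$
Call a neuron *active* at an image if its pre-activation is nonnegative. We record three events that hold w.h.p.

**(E1)** The number of filters with a surviving weight in channel $i$ is binomial with mean $(1-o(1))k\Delta$. By Chernoff's bound it is at least $n=\lceil(2+\varepsilon)Kc\rceil$ for every $i$. Using only the mask, choose a set $N_i$ of $n$ neurons that read pixel $(i,0)$ and belong to distinct filters. Their forms are supported on $[c]\times(B+B)$. Given the mask, they are independent and symmetric. By Lemma A.1(1) and a union bound over $i$, every image has more than $\eta Kc$ active neurons in every $N_i$.

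**(E2)** The $m$ neurons at position 0 involve at most $kc\le m/10$ variables. Since $H(0.1)+H(0.11)<1$, Lemma A.1(1) shows that more than $0.11m$ of them are active at every image.

**(E3)** For every $S\subset[c]$ with $|S|>\eta c$, at most $0.01m$ neurons at position 0 have support disjoint from $S\times\{0\}$. The failure probability is at most $2^{c+m}e^{-0.01\eta qcm}\to0$.

The conclusion of Lemma A.2 holds almost surely for each $N_i$ and for the neurons at position 0, since no two neurons in one of these families share a filter.

Suppose that $F(x)=F(y)$ and $z=x-y\ne0$. If $\sigma(\alpha)=\sigma(\beta)$ and $\alpha+\beta\ge0$, then $\alpha=\beta$. So the form of every neuron active at $(x+y)/2$ vanishes at $z$. After a translation, $t=|\operatorname{supp}z_{:,0}|$ is the largest support size over all positions.

If $t\le\eta c$, choose $i$ with $z_{i,0}\ne0$. The restriction of $z$ to $[c]\times(B+B)$ has at most $\eta Kc$ nonzero entries, so (E1) contradicts Lemma A.2.

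If $t>\eta c$, then (E2) and (E3) give more than $0.1m\ge kc$ active neurons at position 0 whose supports meet that of $z$. This contradicts Lemma A.2 for the restriction of $z$ to $[c]\times B$. Part 1 follows. ∎

### A.2 The non-universal region

Assume $u,v\le1-\varepsilon$. Call a pixel *hideable* if some image makes the pre-activation of every neuron reading it strictly negative. A small change of that pixel then leaves $F$ unchanged, so it suffices to find a hideable pixel.

**Step 1: choosing a channel.** Call a filter *lone on $i$* if it has surviving weights in channel $i$ and in no other channel. Let $E_i$ be the event that no filter lone on $i$ has a positive sum of weights. A given filter violates $E_i$ with probability
$$p_0=\tfrac12\big(1-(1-q)^k\big)(1-q)^{kc-k}.$$
A filter can violate only one $E_i$, so $p_0\le1/c$. The bound on $v$ gives $mp_0\le(1-\varepsilon+o(1))\ln c$. Hence $Z=\sum_i1_{E_i}$ has mean $c(1-p_0)^m\to\infty$. Since $(1-2p_0)^m\le(1-p_0)^{2m}$, its variance is at most its mean. So $Z\ge\mathbb EZ/2$ w.h.p.

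We will prove
$$\mathbb P\big((1,0)\text{ is not hideable}\mid E_1\big)\to0.\tag{2}$$
By symmetry and Markov's inequality, (2) implies that w.h.p. fewer than $\mathbb EZ/2$ channels $i$ satisfy $E_i$ without $(i,0)$ being hideable. This will finish the proof.

From now on, condition on $E_1$. The filters remain independent, and the probability of any event concerning one filter grows by a factor of at most $1+o(1)$.

**Step 2: reduction to a matching problem.** Let $R$ be the set of filters with surviving weights both in channel 1 and elsewhere. Put
$$\Omega=\{2,\dots,c\}\times(B+B),\qquad\Omega_b=\{2,\dots,c\}\times(B-b).$$
For $r\in R$ and $b$ with $W_{r,1,b}\ne0$, let $\phi_{r,b}$ be the form of neuron $(r,-b)$ with channel 1 omitted. It is supported in $\Omega_b$.

It suffices to make all the $\phi_{r,b}$ negative. We can then fill channel 1 with a small positive constant. This preserves those strict inequalities, and by $E_1$ it almost surely makes the filters lone on 1 negative as well.

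Say that $r\in R$ has *type $b$* if $W_{r,1,b}$ is its only surviving weight in channel 1. Otherwise call $r$ *multiple*. Let $V\subset\mathbb R^\Omega$ be the subspace on which, for each $r$, all the forms $\phi_{r,b}$ agree. Each $r$ then defines a single form $\phi_r$ on $V$. Negating the weights of one filter outside channel 1 preserves both the conditional law and $V$, and it negates $\phi_r$. So Lemma A.1(2) applies to the forms $\phi_r$.

Retain all multiple filters, and retain each other filter of $R$ independently with probability $1/2$. If the forms $\phi_{r,b}$ of the retained filters are linearly independent, their values can be prescribed freely, and the retained $\phi_r$ are independent on $V$. The retained set can be coupled to contain a uniform subset of $R$. Therefore (2) follows if this independence holds w.h.p.

For this it suffices to *mark* one surviving weight outside channel 1 in each retained filter, so that the marked weights multiply pairwise distinct pixels in the retained forms $\phi_{r,b}$. Indeed, the minor on those pixels is a polynomial in the surviving weights. It equals $\pm1$ when the marked weights are 1 and the others are 0, so it is almost surely nonzero.

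**Step 3: dividing the pixels.** Put $\eta=\varepsilon/8$, and reserve $\lceil\eta c\rceil$ of the channels $2,\dots,c$. On the remaining channels we construct disjoint sets $\Pi_b\subset\Omega_b$.

Let $\kappa=(4s+1)/(2s+1)$. The cubes $I_b=-\kappa b+[-\kappa/2,\kappa/2]^d$, $b\in B$, tile $[-2s-\frac12,2s+\frac12]^d$. Since $s(\kappa-1)+\kappa/2=s+\frac12$, we have
$$I_b\subset-b+[-s-\tfrac12,s+\tfrac12]^d.$$
At position $j\in B+B$, assign to $\Pi_b$ the fraction $\operatorname{vol}\big(I_b\cap(j+[-\frac12,\frac12]^d)\big)$ of the unreserved channels, rounded down. As $\operatorname{vol}I_b=K/k$, this gives $|\Pi_b|\ge(1-2\eta)Kc/k$ for large $c$.

The number $n_b$ of retained filters of type $b$ is binomial with mean at most
$$(1+o(1))\Delta/2\le(1-\varepsilon+o(1))Kc/k.$$
Hence w.h.p. $n_b\le(1-4\eta)Kc/k$, and so
$$n_b\le|\Pi_b|-2\eta c\qquad\text{for all }b.\tag{3}$$
There are no multiple filters if $s=0$. Otherwise their expected number is $O(q\Delta)=O(qc)=o(c)$. In both cases there are at most $\eta c/2$ of them w.h.p.

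**Step 4: marking when $qc\ge\ln^2c$.** Reveal the supports outside channel 1, one filter at a time. A filter of type $b$ marks a weight that multiplies an unused pixel of $\Pi_b$. A multiple filter marks a weight in an unused reserved channel. Its several forms then use distinct pixels of that channel.

Each filter has at least $\eta c/2$ candidate weights. Conditioning its support to be nonempty only helps, so it fails with probability at most $e^{-\eta qc/2}$. A union bound over the $O(c)$ filters completes this case.

**Step 5: marking when $qc<\ln^2c$.** Let $n_0$ be a large constant. Call a retained filter *special* if it is multiple or has at most $n_0$ surviving weights outside channel 1. Call the others *ordinary*. Since $v\le1$, the expected number of special filters is at most
$$O(qc)+2k\Delta\sum_{j\le n_0}(kqc)^j(1-q)^{kc-k-j}=O\big((\ln c)^{2n_0+1}\big).$$
So there are at most $c^{1/4}$ of them w.h.p.

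Condition on the retained filters, their taps in channel 1, and their support sizes. Their supports outside channel 1 are now independent uniform sets of the given sizes. Each special filter marks a uniformly chosen weight from this support. The channels of these marks are independent and uniform on $\{2,\dots,c\}$, so they are distinct w.h.p. Let $Y_*\subset\Omega$ consist of all pixels in these channels. Then $|Y_*|\le c^{1/3}$.

It remains to match the ordinary filters, of which there are at most $Kc$, to distinct pixels of their supports outside $Y_*$. If this is impossible, Hall's theorem gives $t\ge1$ and a set $Y$ with
$$Y_*\subset Y\subset\Omega,\qquad|Y\setminus Y_*|=t-1,$$
that contains the supports of at least $t$ ordinary forms. An ordinary form of type $b$ is supported in a given $Y$ with probability at most $(|Y\cap\Omega_b|/|\Omega_b|)^{n_0}$.

For $t\le\eta c$, such a set $Y$ exists with probability at most
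$$\left[\Big(\frac{eKc}{t}\Big)^2\Big(\frac{t+c^{1/3}}{c-1}\Big)^{n_0}\right]^t.$$
If $t\le c^{1/3}$, the bracket is $o(1)$ uniformly in $t$, provided $n_0\ge4$. If $c^{1/3}<t\le\eta c$, it is at most $(3eK)^2(3/8)^{n_0-2}$, which is at most $1/2$ for large $n_0$. The sum over $t\le\eta c$ therefore tends to zero.

For $t>\eta c$, call a type $b$ *saturated* if $|\Pi_b\setminus Y|\le\eta c$. The probability that some $Y$ contains the supports of more than $\eta c/2$ ordinary forms of unsaturated types is at most
$$4^{Kc}(1-\eta/k)^{n_0\eta c/2},$$
which tends to zero for large $n_0$. By (3), a saturated type has at most $|\Pi_b\cap Y|-\eta c$ forms. The sets $\Pi_b$ are disjoint, so the number of ordinary forms supported in $Y$ is at most
$$\max\big(\eta c/2,\ |Y|-\eta c/2\big)<t.$$
Thus the matching exists w.h.p. This proves (2) and completes the proof of Theorem 3.1. ∎

## B Proof of Theorem 3.2

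Under (1) there are polynomially many weights, so w.h.p. all of them have modulus at most $\ln c$. Call two vectors *$(t,h)$-apart* if at least $t$ of their coordinates differ by at least $h$.

### B.1 Layers in which pixels mix

**Lemma B.1.** *If $z,z'$ are $(t,h)$-apart and $w$ is a pruned random filter, then*
$$\mathbb P\Big(|\sigma\langle w,z\rangle-\sigma\langle w,z'\rangle|\ge\tfrac h{16}\sqrt{\max(1,qt)}\Big)\ge\tfrac1{128}\min(1,qt).$$

**Proof.** Let $X$ count the coordinates with $|z_i-z_i'|\ge h$ and $|w_i|\ge1/2$. It is binomial with mean $\mu\ge qt/2$. The Paley–Zygmund inequality gives
$$\mathbb P(X>\mu/2)\ge\frac{\mu}{4(1+\mu)}\ge\frac{\min(1,qt)}{12}.$$
On this event $X\ge\max(1,qt)/4$.

Given the moduli of the weights, $\langle w,z-z'\rangle$ is a Rademacher sum with variance at least $Xh^2/4$. Its fourth moment is at most three times its squared variance. By Paley–Zygmund again, its modulus is at least $h\sqrt X/4$ with probability at least $3/16$. Finally,
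$$|\sigma(\alpha)-\sigma(\beta)|+|\sigma(-\alpha)-\sigma(-\beta)|=|\alpha-\beta|.$$
By the symmetry $w\mapsto-w$, applying $\sigma$ costs at most a factor of 2 in the size and a factor of 2 in the probability. ∎

Let $\Lambda\subset G$ be the set of positions represented by $\{-Ls,\dots,Ls\}^d$.

**Lemma B.2.** *Fix $\ell\le L$, the weights of the earlier layers, and integers $n,t\ge1$. Let $\mathcal P$ be a family of pairs of images whose restrictions to $\Lambda$ lie in a union of at most $m^n$ affine subspaces of dimension at most $n$. Put*
$$t'=\frac{\min(m,\Delta t)}{256},\qquad h'=\frac h{16}\sqrt{\max(1,qt)}.$$
*Except with probability $\exp(Cn\ln m-t'/8)$, the following holds for all $(x,y)\in\mathcal P$ and all $h>0$. If $F^{\ell-1}(x)_{:,0}$ and $F^{\ell-1}(y)_{:,0}$ are $(t,h)$-apart, then $F^\ell(x)_{:,0}$ and $F^\ell(y)_{:,0}$ are $(t',h')$-apart.*

**Proof.** We use the relative deviation inequality of Vapnik and Chervonenkis [16]. For a class of events with growth function $\Gamma$, and the empirical measure $\hat P$ of $m$ independent samples from $P$,
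$$\mathbb P\Big(\sup_A\frac{P(A)-\hat P(A)}{\sqrt{P(A)}}>\theta\Big)\le4\,\Gamma(2m)\,e^{-\theta^2m/4}.$$
Suppose every event in the class has probability at least $\rho$. Taking $\theta=\sqrt\rho/2$ shows that every event contains at least $\rho m/2$ samples, except with probability $4\Gamma(2m)e^{-\rho m/16}$.

Our samples are the $m$ filters of layer $\ell$. For each $(x,y,h)$ satisfying the hypothesis, take the event of Lemma B.1, with $z,z'$ the restrictions of $F^{\ell-1}(x),F^{\ell-1}(y)$ to the positions $B$. We may take $\rho=\min(1,qt)/128$, so that $\rho m/2=t'$.

It remains to show that $\Gamma(2m)\le m^{Cn}$. Any $M$ affine functions of $n+1$ variables have at most $(2M+1)^{n+1}$ sign patterns in $\{-,0,+\}^M$. The vectors $z,z'$ depend only on the inputs in $\Lambda$, through $O(m)$ neurons per layer. Apply the sign pattern bound layer by layer, treating $h$ as one more variable. Each affine subspace splits into $m^{O(n)}$ cells on which $z,z'$ are affine. On one cell, the membership of $2m$ given filters in the event is decided by the signs of $O(m)$ further affine functions. Multiplying these counts proves the bound. ∎

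The parameters in Lemma B.2 satisfy
$$t'h'^2=2^{-16}\,\Delta\,th^2.\tag{4}$$

### B.2 Layers in which pixels stay separate

Call a channel *live* if it is an input channel or is joined to one by a directed path of surviving weights. All other channels vanish identically.

We define *copies* recursively. A channel of layer 1 is a copy of $(i,\pm)$ if its filter has exactly one surviving weight $w$, located at the central tap of channel $i$, and $\pm w\ge1/2$. A later channel is a copy of $(i,\pm)$ if its filter has exactly one surviving weight $w$ on live channels, located at the central tap of a copy of $(i,\pm)$, and $w\ge1/2$.

A copy of $(i,\pm)$ in layer $\ell$ is joined to no input channel other than $i$. It computes $\beta\,\sigma(\pm x_{i,:})$ for a constant $\beta\ge2^{-\ell}$.

**Lemma B.3.** *W.h.p. the following hold for all $1\le\ell\le\min(L,\gamma/\delta)$.*

1. *Each input channel is joined to at most $(2k\Delta)^\ell$ channels of layer $\ell$.*
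2. *Each $(i,\pm)$ has at least $a\Delta^\ell$ copies in layer $\ell$.*
3. *If $x\in[0,1]^{c\times G}$, then all entries of $F^\ell(x)$ lie in $[0,(\ln c)^{2\ell}]$.*

**Proof.** We use induction, conditioning on the earlier layers. The number $n$ of live channels in layer $\ell-1$ is at most $c(2k\Delta)^{\ell-1}$. Thus $qn=O(c^{\ell\delta-\gamma})=O(1)$. Also $q\le1/c$.

The count in item 1 is binomial with mean at most $k\Delta(2k\Delta)^{\ell-1}$. The count in item 2 is binomial with mean at least
$$m\cdot a\Delta^{\ell-1}\cdot\tfrac q4(1-q)^{kn}=\Omega(\Delta^\ell).$$
Since $\Delta$ is a positive power of $c$, Chernoff's bound gives both items for all input channels.

The number of surviving weights of one filter on live channels is binomial with bounded mean. It exceeds $\ln c$ with probability at most $(C/\ln c)^{\ln c}$. So w.h.p. each filter has at most $\ln c$ such weights, each of modulus at most $\ln c$. This gives item 3. ∎

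### B.3 Proof of part 1

By translation equivariance, it suffices to prove the lower bound at $j=0$. Let $\ell_0=\min(L,\lfloor\gamma/\delta\rfloor)$, and assume the conclusions of Lemma B.3.

Given $x_{:,0}\ne y_{:,0}$, sort the numbers $|x_{i,0}-y_{i,0}|$ as $h_1\ge\dots\ge h_c$. Since $\sum_{i\le c}1/i\le1+\ln c$, some index $t_0$ satisfies
$$t_0h_{t_0}^2\ge\frac{\|x_{:,0}-y_{:,0}\|^2}{1+\ln c}.$$
For each of the corresponding $t_0$ channels, one of the maps $\sigma(\pm\,\cdot)$ preserves at least half of the difference. By Lemma B.3(2), the features of layer $\ell_0$ at position 0 are $(t,h)$-apart for an integer $t$ and a number $h$ with
$$t\ge a\Delta^{\ell_0},\qquad th^2\ge\frac{a\Delta^{\ell_0}}{\ln c}\,\|x_{:,0}-y_{:,0}\|^2.\tag{5}$$
This also holds when $\ell_0=0$. If $\ell_0=L$, it proves the lower bound.

Otherwise $(\ell_0+1)\delta>\gamma$, so the hypothesis gives $(\ell_0+1)\delta>1$. Hence there is a fixed $\theta>0$ such that, for large $c$, the integer $t$ in (5) satisfies
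$$\min(m,\Delta t)\ge c^{1+\theta}.\tag{6}$$
Apply Lemma B.2 to all pairs of images, with $n=2c|\Lambda|$, in every layer after $\ell_0$, and for every integer $t\le m$ satisfying (6). The total failure probability is at most
$$Lm\exp\big(Cc\ln c-c^{1+\theta}/2048\big)\to0.$$
If $t$ satisfies (6), then so does $\lceil t'\rceil$ for large $c$. We may therefore iterate up to layer $L$, and (4) and (5) give the lower bound.

For the upper bound, fix a layer and a tap $b$. W.h.p. every row and column of the matrix $W^\ell_{:,:,b}$ has at most $2\Delta$ nonzero entries, and hence squared norm at most $\nu=2\Delta\ln^2c$. Given the moduli, the signs are independent. The tail bound for matrix Rademacher series [17] then gives
$$\mathbb P\big(\|W^\ell_{:,:,b}\|_{\mathrm{op}}\ge t\big)\le2m\,e^{-t^2/(2\nu)}.$$
Take $t=\sqrt\Delta\ln^2c$ and sum over the taps. W.h.p. each convolution has operator norm at most $k\sqrt\Delta\ln^2c$. Since $\sigma$ is 1-Lipschitz, the upper bound follows. ∎

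### B.4 Proof of part 2

Let $\ell$ be the least integer with $\ell\delta>\gamma$. Then $\ell\le L$ and $\ell\delta<1$. Condition on the first $\ell-1$ layers, assuming the conclusions of Lemma B.3. All images below are nonnegative, so when $\ell=1$ we regard input channel $i$ as the only copy of $(i,+)$. Put
$$\lambda=qc\Delta^{\ell-1}=c^{\ell\delta-\gamma},\qquad M=(\ln c)^{2\ell},\qquad\nu=\lambda c^{-2\theta},$$
where $\theta$ is fixed with $0<2\theta<\min(1-\ell\delta,\ \ell\delta-\gamma)$.

Let $U$ be the set of channels of layer $\ell-1$ joined to input channel 1, with $U=\{1\}$ if $\ell=1$. Let $A$ be the set of filters of layer $\ell$ with a surviving weight on $U$. We will switch off all of $A$.

For $r\in A$ and $i\ge2$, say that $r$ *votes on* $i$ if it has a weight of modulus at least $1/2$ at the central tap of a copy of $(i,+)$. In that case select the first such weight, and denote its sign by $\epsilon_{r,i}$. These copies lie outside $U$, and there are $\Theta(\Delta^{\ell-1})$ of them. Given $A$, the events "$r$ votes on $i$" are therefore independent, with probabilities $\Theta(\lambda/c)$.

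Binomial tail bounds give the following w.h.p.

- We have $|A|\le C\Delta^\ell$.
- Every filter has at most $\ln c$ surviving weights on $U$, since the mean is $O(\lambda/c)=o(1)$.
- Every $r\in A$ votes on at least $a\lambda$ channels, and has at most $C\lambda$ surviving weights on live channels.
- Every $i\ge2$ has at most $\nu$ voters, since the mean is $O(\lambda c^{\ell\delta-1})=o(\nu)$ and $\nu$ is a positive power of $c$.

These events depend only on the moduli of the weights in layer $\ell$. Condition on those moduli, so that the signs remain independent and uniform. Define
$$\xi_1=0,\qquad\xi_i=1\Big\{\sum_{r\text{ votes on }i}\epsilon_{r,i}<0\Big\}\quad(i\ge2).$$
On the constant image $\xi$, a filter $r\in A$ has the same pre-activation at every position, namely
$$Y_r=\sum_{i:\ r\text{ votes on }i}\beta_{r,i}\,\epsilon_{r,i}\,\xi_i+Y'_r.$$
Here $2^{-\ell}\le\beta_{r,i}\le M$, and $Y_r'$ collects the contributions of the weights that were not selected.

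For fixed $r$, the terms of the first sum are independent, because they depend on disjoint sets of signs. Suppose $i$ has $n\le\nu$ voters, and let $S_n$ be the sum of their signs. By symmetry and the bound $\mathbb E|S_n|\ge\sqrt{n/3}$,
$$\mathbb E[\epsilon_{r,i}\xi_i]=-\frac{\mathbb E|S_n|}{2n}\le-\frac1{2\sqrt{3\nu}}.$$
So the first sum has mean at most $-a\lambda/\sqrt\nu=-ac^\theta\sqrt\lambda$.

Given all the selected signs, $\xi$ and $F^{\ell-1}(\xi)$ are fixed. Then $Y'_r$ is a Rademacher sum of at most $C\lambda$ terms, each bounded by $M$. Apply Hoeffding's inequality to both sums. Except with probability $Ce^{-a\ln^2c}$,
$$Y_r\le-ac^\theta\sqrt\lambda+2M\sqrt\lambda\ln c\le-\sqrt\lambda.$$
By a union bound, this holds for all $r\in A$ w.h.p.

Now replace channel 1 by any element of $[0,1]^G$. In layer $\ell-1$, only the channels in $U$ change, and each entry changes by at most $(\ln c)^{2\ell-2}$. So each pre-activation of a filter in $A$ changes by at most $M<\sqrt\lambda$ and remains negative. The filters outside $A$ do not read $U$. Hence $F^\ell$ is unchanged, and so is $F$. ∎

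## C Proof of Theorem 3.3

Fix $x$. For $1\le t\le c$, let $\mathcal P_t$ consist of the pairs $(x,y)$ in which $y$ differs from $x$ in at most $t$ channels at every position. Their restrictions to $\Lambda$ lie in at most $c^{t|\Lambda|}$ affine subspaces of dimension $t|\Lambda|$. So Lemma B.2 applies with $n=t|\Lambda|$.

We have
$$\min(m,\Delta t)\ge\max\big(\Delta,\ t\,c^{\min(\gamma,\delta)}\big).$$
For large $c$, this gives $t'\ge t$, and it bounds the failure probability in Lemma B.2 by $e^{-a\Delta}$. Take a union bound over the $L$ layers, the $c$ values of $t$, and the $D^d$ translates of $x$. After decreasing $a$, the total failure probability is at most $D^de^{-a\Delta}$.

Outside this failure event, let $y\ne x$. Choose a position $j$ at which the number $t$ of differing channels is largest. Then $(x,y)\in\mathcal P_t$, and $x_{:,j}$ and $y_{:,j}$ are $(t,h)$-apart for some $h>0$. By induction, the features at position $j$ differ in at least $t$ channels in every layer. Hence $F(x)\ne F(y)$, which proves part 1.

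Lemmas B.1 and B.2 remain true when $\sigma$ is replaced by the identity, with the same proofs. Apply the argument above to $x=0$. This image has only one translate, so the factor $D^d$ disappears. The pruned LCNN therefore has trivial kernel with probability at least $1-e^{-a\Delta}$, which proves part 2. ∎
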